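\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the capacity of trained Boltzmann Machines:\\ two random patterns per hidden unit at small load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Boltzmann Machine with $N$ binary visible units and $P$ Gaussian hidden units is a Hopfield network in which each hidden unit carries one pattern. We ask how many patterns it can hold when its weights are chosen freely. We consider a large number $M$ of independent uniform patterns, at small load $P/N$, and allow an arbitrarily small fraction of errors.

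The retrieval capacity is exactly two patterns per hidden unit. Below this ratio we construct machines, with Gaussian or with binary hidden units, that surround every pattern by an extensive energy barrier. Above it no machine does, whatever the law of its hidden units.

For Gaussian hidden units we also study overfitting, defined as a vanishing training loss per visible unit. With unrestricted weights, and $N\to\infty$ taken first, its threshold is again exactly $M=2P$. With weights of bounded operator norm, overfitting is possible for $M/P$ below an explicit constant $\gamma_*\approx1.508$ and impossible above $\pi/2\approx1.571$. For such weights, retrieval and overfitting are therefore distinct transitions.
\end{abstract}

\section{Introduction}

A generative model with too many parameters can reproduce its training examples even when they are pure noise. The size at which this becomes possible measures the flexibility of the model. For a single neuron it is known: with $P$ inputs it fits $2P$ random labels and no more \cite{cover,gardner}. We study the same question for Restricted Boltzmann Machines (RBM).

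Barra, Bernacchia, Santucci and Contucci \cite{bbsc} showed that the Hybrid Boltzmann Machine (HBM), whose hidden units are Gaussian, has the same visible distribution as a Hopfield network \cite{hopfield} with one pattern for each hidden unit. They proposed to use the storage limit of that network as a criterion for the size of the hidden layer, and to identify it with the onset of overfitting. Their analysis takes the weights to be independent random variables, a case whose free energy is now known \cite{ali,ccm}. Overfitting, however, concerns weights that are fitted to the data.

For fitted weights less is known. The Hebb rule \cite{newman,genovese} and the projection rule \cite{ks,smart,xie} both spend one hidden unit per pattern. Solvable theories of overfitting have been developed for Gaussian or spherical visible units \cite{catania,tulinski}. The closest result to ours concerns sign matrices. Alon, Frankl and R\"odl \cite{afr} showed that an $n\times n$ sign matrix is the sign of a matrix of rank $(\frac12+o(1))n$, and that a smaller multiple of $n$ is necessary in general. Such a factorization is only a decoder. In a Boltzmann Machine the same weights must also produce the hidden state from the pattern, and the resulting state must be stable. To overfit, the machine must in addition prefer the patterns to all other configurations.

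We show that, for many random patterns at small load $P/N$ and with small errors allowed, shared weights and stability cost nothing: the retrieval capacity is two patterns per hidden unit, or two bits per synapse. Overfitting does have a cost when the weights have bounded norm. The HBM then overfits up to about $1.508$ patterns per hidden unit and cannot overfit beyond $\pi/2$. We do not close the gap between these two numbers. Without a bound on the norm, and with $N\to\infty$ first, the threshold for overfitting is exactly two.

The weights are built by a memory-free message passing iteration of the kind introduced in \cite{maping,co}, whose state evolution for deterministic matrices with random signs was proved in \cite{dls}. State evolution describes the local fields at the stored patterns. We need more, and we determine the law of the local field in \emph{every} direction of the hidden space. This gives control of the whole energy landscape. The upper bound $2$ comes from a two-group refinement of Warren's count of sign patterns \cite{warren}. The bound $\pi/2$ comes from the Gaussian averaging behind the little Grothendieck inequality \cite{rietz}.

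\section{Retrieval and overfitting in Boltzmann Machines}

A \emph{machine} consists of a $P\times N$ matrix $W$, with columns $W_i$, and a probability measure $\pi$ on $\R^P$ with all exponential moments. The visible units $\sigma\in\{\pm1\}^N$ and the hidden units $z\in\R^P$ have joint law proportional to $e^{\ip{z}{W\sigma}}\pi(dz)$. The visible marginal is
\[
\Pr(\sigma)=\frac{e^{-H(\sigma)}}{\sum_{\sigma'}e^{-H(\sigma')}},\qquad H(\sigma)=-\log\int e^{\ip z{W\sigma}}\pi(dz).
\]
In the HBM, $\pi$ is standard Gaussian and $H(\sigma)=-\frac12|W\sigma|^2$. This is a Hopfield network whose coupling matrix $W^TW$ has rank at most $P$. In the \emph{binary RBM}, $\pi$ is uniform on $\{\pm1\}^P$. A general $\pi$ also allows interactions among the hidden units. The inverse temperature is absorbed in $W$, and $\|W\|$ is the operator norm.

The patterns $\xi^1,\dots,\xi^M$ are independent and uniform on $\{\pm1\}^N$, and the machine may depend on them. We write $d$ for the Hamming distance. Following \cite{newman}, we say that $\xi$ is \emph{$\delta$-retrieved} if, for some integer $1\le r\le\delta N$, every $\sigma$ with $d(\sigma,\xi)=r$ has $H(\sigma)>H(\xi)$. A single-flip descent started at $\xi$ then makes fewer than $\delta N$ errors. The \emph{training loss} is
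\[
\ell=-\frac1{NM}\sum_\mu\log\Pr(\xi^\mu).
\]
The true distribution of the data has loss $\log2$, so a loss near zero means that the noise has been fitted completely.

\begin{theorem}[Retrieval]\label{t1}
Let $0<\epsilon<1$.

(a) There are $c,r_0>0$, depending only on $\epsilon$, with the following property. For every $\delta>0$ there are $M_0,\alpha_0,c'>0$ such that, if $M_0\le M\le(2-\epsilon)P$ and $P\le\alpha_0N$, then with probability at least $1-e^{-c'N}$ some HBM with $\|W\|^2\le2$ satisfies
\begin{equation}\label{barrier}
H(\sigma)-H(\xi^\mu)\ge c\,d(\sigma,\xi^\mu)-\delta N
\end{equation}
for all $\mu$ and all $\sigma$ with $d(\sigma,\xi^\mu)\le r_0N$.

(b) There are $\delta,\alpha_0,c'>0$ such that, if $M\ge(2+\epsilon)P$ and $P\le\alpha_0N$, then with probability at least $1-e^{-c'NM}$ no machine $\delta$-retrieves all the patterns, and every machine has $\ell\ge\delta\log2$.
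\end{theorem}

Since $c$ and $r_0$ do not depend on $\delta$, part (a) gives retrieval with an arbitrarily small fraction of errors.

Let $G$ be a standard Gaussian variable, with density $\varphi$ and distribution function $\Phi$. Define
\[
c_*=\int_0^1\Phi^{-1}(u)\,\Phi^{-1}\Big(\frac{1+u}2\Big)du,\qquad \gamma_*=\frac1{1-c_*^2},
\]
\[
s(\rho)=\inf_{t\ge0}\big[\E\log2\cosh(tG)-t\sqrt\rho\,\big].
\]
Numerical quadrature gives $c_*\approx0.5804$ and $\gamma_*\approx1.508$; the proofs use only the integral. Since $\E\log2\cosh(tG)>t\sqrt{2/\pi}$, we have $s(\rho)>0$ for $\rho<2/\pi$.

\begin{theorem}[Overfitting with bounded weights]\label{t2}
\

(a) For all $\epsilon,\delta>0$ there are $K,M_0,\alpha_0,c'>0$ such that, if $M_0\le M\le(\gamma_*-\epsilon)P$ and $P\le\alpha_0N$, then with probability at least $1-e^{-c'N}$ some HBM with $\|W\|^2\le K$ satisfies
\[
\min_\mu\Pr(\xi^\mu)\ge e^{-\delta N},\qquad \Pr\Big(\min_{\mu,\pm}d(\sigma,\pm\xi^\mu)>\delta N\Big)\le e^{-N}.
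\]

(b) Let $P\le M$ and $\Delta=\sqrt{2/M}+2\sqrt{P/N}+N^{-1/4}$. With probability at least $1-e^{-2\sqrt N}$, every HBM satisfies
\[
\ell\ge s(P/M)-\|W\|^2\sqrt\Delta .
\]
\end{theorem}

The machine in part (a) thus generates almost nothing but near copies of its training examples and their negatives. Now let $M\to\infty$, $M/N\to0$ and $M/P\to\gamma\in(\pi/2,2)$. Then an HBM of bounded norm retrieves all the patterns, while the loss of every HBM of bounded norm stays away from zero.

\begin{theorem}[Overfitting with unrestricted weights]\label{t3}
Fix $P\le M$ and $\delta>0$. With probability tending to one as $N\to\infty$, some HBM has
\[
\ell\le\mathbb P\big(\mathrm{Bin}(M-1,\tfrac12)\ge P\big)\log2+\delta .
\]
Hence, if $N\to\infty$ and then $M,P\to\infty$ with $M/P\to\gamma$, the optimal training loss tends to zero for $\gamma<2$. By Theorem \ref{t1}(b), it stays away from zero for $\gamma>2$.
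\end{theorem}

We prove Theorem \ref{t1}(b) here and the other statements in the next section. The following count is derived in Appendix 1.

\begin{lemma}\label{count}
Let $n=P(N+M)\le NM/2$. As $A$ ranges over $\R^{P\times N}$ and $B$ over $\R^{P\times M}$, the number of matrices $\sgn(A^TB)$ without zero entries is at most
$2^{PM}\binom{NM}{PM}\sum_{k\le n}\binom{NM}k$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t1}(b)]
Let $\alpha=P/N$ and let $\mathsf h$ be the binary entropy. For small $\alpha_0$ and $\delta$, the probability that $(\xi_i^\mu)$ differs in at most $\delta NM$ entries from a matrix counted in the lemma is at most
\[
\exp\Big(NM\big[\mathsf h(P/M+\alpha)+\mathsf h(\alpha)+\alpha\log2+\mathsf h(\delta)-\log2\big]\Big)\le e^{-c'NM}.
\]
Outside this event, for all $A$ and $B$,
\begin{equation}\label{errors}
\#\{(i,\mu):\xi_i^\mu\ip{A_i}{B_\mu}\le0\}>\delta NM,
\end{equation}
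because a small perturbation of $(A,B)$ removes the zero entries and keeps the other signs.

For any machine, $-H$ extends to a convex function on $\R^N$. Its gradient at $\xi^\mu$ is $W^TB_\mu$, where $B_\mu=\E[z\mid\sigma=\xi^\mu]$. By convexity, flipping any set of spins with $\xi_i^\mu\ip{W_i}{B_\mu}\le0$ does not raise the energy. By (\ref{errors}) some pattern has more than $\delta N$ such spins, so it is not $\delta$-retrieved.

Next, $\Pr(\xi^\mu)$ is an average over $z$ of $\prod_i(1+e^{-2\xi_i^\mu\ip{W_i}z})^{-1}$. It is therefore at most the value of this product at some point, which we now call $B_\mu$. Each pair counted in (\ref{errors}) contributes a factor at most $1/2$, so $\ell\ge\delta\log2$.
\end{proof}

\section{Energy landscape of the trained HBM}

\subsection{Synapses with prescribed local fields}

Each visible unit will compute its synapses from its own $M$ bits and from private noise. We first describe which local fields can be obtained in this way.

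A \emph{profile} is a Lipschitz function $\phi:\R\to[0,\infty)$ with
\begin{equation}\label{profile}
\E\phi(G)^2=1,\qquad\E\phi'(G)^2<1,\qquad\E\phi'(G)>0 .
\end{equation}
We set
\[
\lambda=\E\phi(G)\le1,\qquad\rho(\phi)=1-\big(\E\phi'(G)\big)^2 .
\]
For independent standard Gaussians $g,h$, let $x=\sgn g$ and $X=x\,\phi(xh)$. Thus $X$ is a symmetric variable of unit variance, aligned with the bit $x$. Let $(x_k,X_k)_{k\ge1}$ be independent copies, independent of $G$. For a sequence $a$ with $\sum_{k\ge0}a_k^2\le1$, put
\[
S_a=a_0G+\sum_{k\ge1}a_kX_k .
\]

\begin{proposition}\label{synth}
Fix a profile $\phi$ and $\eta>0$. There are $L,M_0$ such that, for every $M\ge M_0$, there exist $P'\le(\rho(\phi)+\eta)M$, unit vectors $z^1,\dots,z^M\in\R^{P'}$, and an odd $L$-Lipschitz function $w\in\R^{P'}$ of a standard Gaussian vector $(\mathbf g,\mathbf h^0)\in\R^M\times\R^M$, with the following properties.

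First, $\E ww^T\preceq(1+\eta)I$. Second, for every $\mu$ and every unit vector $z\in\R^{P'}$ there is a sequence $a$ as above with
\begin{equation}\label{coeff}
|a_1-\ip z{z^\mu}|\le\eta,\qquad\sup_{k\ge1}|a_k|\le\max_\nu|\ip z{z^\nu}|+\eta,
\end{equation}
such that, for every $\psi$ that is $1$-Lipschitz in its second argument,
\[
\big|\E\psi(\sgn g_\mu,\ip wz)-\E\psi(x_1,S_a)\big|\le\eta .
\]
If $M=2^k12^b$, with $b$ fixed and $k$ large, the entries of all $z^\mu$ can be taken equal to $\pm1/\sqrt{P'}$.
\end{proposition}

The proof is in Appendix 2. In words, $\rho(\phi)M$ hidden units suffice to make the fields in the $M$ directions $z^\mu$ behave like independent copies of $X$, with only Gaussian noise in all remaining directions.

For each site $i$ we take $g_\mu=\xi_i^\mu|G_{i\mu}|$, with independent Gaussians $G_{i\mu}$, and a fresh $\mathbf h^0$. This gives independent copies $w_1,\dots,w_N$ of $w$. For the HBM with $W_i=\sqrt{\beta/N}\,w_i$, completed by disconnected hidden units if $P'<P$,
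\begin{equation}\label{ham}
H(\sigma)=-\frac{\beta N}2|m(\sigma)|^2,\qquad m(\sigma)=\frac1N\sum_i\sigma_iw_i .
\end{equation}
In this section $o(1)$ denotes a quantity that tends to zero with $\eta$, at a rate depending only on $\phi$ and on parameters fixed before $\eta$.

\begin{lemma}\label{land}
Fix a profile $\phi$, $\kappa>0$ and $\eta\in(0,\frac12)$. If $M$ is large enough and $M/N$ small enough, then with probability at least $1-e^{-c'N}$ we have $\frac1N\sum_iw_iw_i^T\preceq2I$, and the following hold for all $\mu$ and $\sigma$.

(i) $|m(\xi^\mu)-\lambda z^\mu|=o(1)$.

(ii) Let $r=d(\sigma,\xi^\mu)/N$ and $v=\frac12(m(\xi^\mu)-m(\sigma))$. Then, with $C_\phi$ depending only on $\phi$,
\[
\ip v{z^\mu}\ge\kappa r-\E(\kappa-\phi(G))_+-o(1),\qquad|v|\le C_\phi r^{3/4}+o(1).
\]

(iii) For every unit vector $z$, $\ip{m(\sigma)}z\le\E|S_a|+o(1)$ for some $a$ satisfying (\ref{coeff}).
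\end{lemma}

\begin{proof}
The $w_i$ are centred and, by Gaussian concentration, subgaussian with a constant depending only on $L$. The bound on their sample covariance is then standard \cite[Chapter 4]{versh}. Consider the finitely many functions
\[
\psi(x,y)=xy,\quad|y|,\quad(\kappa-xy)_+,\quad(|y|-T)_+\ \ (T=1,\dots,\lfloor1/\eta\rfloor).
\]
For fixed $\mu$ and $z$, the average $\frac1N\sum_i\psi(\xi_i^\mu,\ip{w_i}z)$ is within $\eta$ of its mean except with probability $2e^{-c''N}$. The average and the mean are $\sqrt2$-Lipschitz in $z$. We take a union bound over $\mu$ and over an $\eta$-net of the sphere with $(3/\eta)^{P'}$ points. For small $M/N$, it shows that every such average equals $\E\psi(x_1,S_a)+o(1)$, for all $\mu$ and $z$ at once.

The function $xy$ gives (i), since $\E x_1S_a=\lambda a_1$. The function $|y|$ gives (iii).

For (ii), write $v=\frac1N\sum_{i\in F}\xi_i^\mu w_i$, where $F$ is the set of flipped sites. When $z=z^\mu$ we have $a_1\ge1-\eta$, so $\E|S_a-X_1|\le\sqrt{2\eta}$. The inequality $y\ge\kappa-(\kappa-y)_+$ then gives the first bound. Also $\E S_a^4\le C:=\max(3,\E X^4)$, so $|y|\le T+(|y|-T)_+$ gives $|v|\le Tr+CT^{-3}+o(1)$. Take $T=\min(\lceil r^{-1/4}\rceil,\lfloor1/\eta\rfloor)$.
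\end{proof}

\subsection{Energy barriers and retrieval}

\begin{proof}[Proof of Theorem \ref{t1}(a)]
For $u>0$ let $\phi(h)=(h_++u)/n_u$, where $n_u^2=\E(G_++u)^2>\frac12$. Then $\E\phi'(G)^2=1/(2n_u^2)<1$, so $\phi$ is a profile, and
\[
\rho(\phi)=1-\frac1{4n_u^2}\longrightarrow\frac12\qquad(u\to0).
\]
Fix $u$ with $\rho(\phi)<1/(2-\epsilon)$, so that $P'\le P$ for small $\eta$. Apply Lemma \ref{land} with $\kappa=u/n_u=\min\phi$. Since $m(\sigma)=m(\xi^\mu)-2v$,
\begin{align}
|m(\sigma)|^2-|m(\xi^\mu)|^2&\le-4\lambda\kappa r+4C_\phi^2r^{3/2}+o(1)\nonumber\\
&\le-2\lambda\kappa r+o(1)\label{drop}
\end{align}
for $r\le r_0:=(\lambda\kappa/2C_\phi^2)^2$. Take $\beta=1$ in (\ref{ham}), $c=\lambda\kappa$, and $\eta$ small.
\end{proof}

\subsection{Ground states and overfitting}

By Lemma \ref{land}(i) and (iii), the patterns are approximate ground states as soon as $\E|S_a|\le\E|X|$ for all $a$. This holds when $X$ is Gaussian, but then every direction is equally good. A small perturbation of the Gaussian law singles out the patterns, as we show in Appendix 3.

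\begin{lemma}\label{khin}
There are profiles with $\rho(\phi)$ arbitrarily close to $1/\gamma_*$ for which, with some $c_\phi>0$ and for all $a$,
\[
\E|S_a|\le\lambda-c_\phi\Big(1-\sup_{k\ge1}a_k^2\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{t2}(a)]
We may assume $\epsilon<1$ and $\delta<1/4$. Fix such a profile with $\rho(\phi)<1/(\gamma_*-\epsilon)$. The profiles of Appendix 3 are strictly positive, so we can choose $0<\kappa\le\lambda$ with $\mathbb P(\phi(G)\le\kappa)\le\delta/2$. If $m(\sigma)\ne0$, Lemma \ref{land}(iii) with $z=m(\sigma)/|m(\sigma)|$ gives
\begin{equation}\label{top}
|m(\sigma)|\le\lambda-c_\phi\Big(1-\max_\nu\ip z{z^\nu}^2\Big)+o(1)\le\lambda+o(1).
\end{equation}

Call $\sigma$ \emph{far} if its distance from every $\pm\xi^\nu$ exceeds $\delta N$. For such $\sigma$, Lemma \ref{land}(i) and (ii), applied to $\pm\sigma$, give
\[
|\ip{m(\sigma)}{z^\nu}|\le\lambda-\kappa\delta+o(1)\qquad\text{for all }\nu .
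\]
Define $\tau$ by $\tau(1+1/c_\phi)=\kappa\delta/2$. If $|m(\sigma)|>\lambda-\tau$, then (\ref{top}) gives a $\nu$ with $|\ip z{z^\nu}|\ge1-\tau/c_\phi-o(1)$, and hence $|\ip{m(\sigma)}{z^\nu}|\ge\lambda-\kappa\delta/2-o(1)$. For small $\eta$ we conclude that
\begin{equation}\label{far}
|m(\sigma)|\le\lambda-\tau\qquad\text{for every far }\sigma .
\end{equation}

Take $\beta=4/(\lambda\tau)$ and $K=2\beta$, and then take $\eta$ small. By Lemma \ref{land}(i), (\ref{top}) and (\ref{far}), every $\sigma$ has $H(\sigma)\ge H(\xi^\mu)-\delta N$, and every far $\sigma$ has $H(\sigma)\ge H(\xi^\mu)+(2-\delta)N$. The far configurations therefore have total probability at most $2^Ne^{-(2-\delta)N}\le e^{-N}$. There are at most $2Me^{N\mathsf h(\delta)}$ other configurations, so $\Pr(\xi^\mu)\ge e^{-N(\mathsf h(\delta)+2\delta)}$ for large $N$. Starting from a smaller $\delta$ completes the proof.
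\end{proof}

The obstruction to overfitting comes from Gaussian mixtures of the hidden states of all the patterns.

\begin{proof}[Proof of Theorem \ref{t2}(b)]
Let $b^\mu=W\xi^\mu$. For each site define the vectors $x_i=(\xi_i^\mu)_\mu$ and $u_i=(\ip{W_i}{b^\mu})_\mu$ in $\R^M$. All the $u_i$ lie in the range of one orthogonal projection $\Pi$ of rank $P$. Put
\[
t_i=|u_i|/\sqrt M,\qquad\rho_i=|\Pi x_i|^2/M,\qquad\rho=P/M .
\]
Since $\frac12|W\sigma|^2\ge\ip y{W\sigma}-\frac12|y|^2$ for every $y$,
\[
\log\sum_\sigma e^{-H(\sigma)}\ge\sum_i\log2\cosh\ip{W_i}y-\tfrac12|y|^2 .
\]
We average this over $y=M^{-1/2}\sum_\mu G_\mu b^\mu$, with independent Gaussians $G_\mu$. We also use $\sum_\mu|b^\mu|^2=\sum_i\ip{x_i}{u_i}\le M\sum_it_i\sqrt{\rho_i}$. The result is
\[
\ell\ge\frac1N\sum_i\big[\E\log2\cosh(t_iG)-t_i\sqrt{\rho_i}\,\big]\ge s(\rho)-\|W\|^2\Big(\frac1N\sum_i|\rho_i-\rho|\Big)^{1/2}.
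\]
The last step is Cauchy--Schwarz, with $\frac1N\sum_it_i^2\le\|W\|^4$.

It remains to bound the last average uniformly in $\Pi$. We have $\rho_i-\rho=M^{-1}\operatorname{tr}\Pi(x_ix_i^T-I)$, so $\E|\rho_i-\rho|\le\sqrt{2P}/M$ for fixed $\Pi$. Symmetrization and contraction \cite{versh}, with independent signs $\varepsilon_i$, give
\begin{align*}
\E\sup_\Pi\frac1N\sum_i|\rho_i-\rho|&\le\sqrt{\frac2M}+\frac{2\sqrt P}{NM}\,\E\Big\|\sum_i\varepsilon_i(x_ix_i^T-I)\Big\|_F\\
&\le\sqrt{\frac2M}+2\sqrt{\frac PN}.
\end{align*}
Changing one $x_i$ changes the supremum by at most $1/N$. By the bounded differences inequality, it exceeds its mean by $N^{-1/4}$ with probability at most $e^{-2\sqrt N}$.
\end{proof}

\subsection{Unrestricted weights}

When $N\to\infty$ at fixed $M$, every vector $x\in\{\pm1\}^M$ occurs at a positive fraction of the sites. Large weights on atypical sites can then restore the rotational symmetry of the Gaussian Hopfield model \cite{ben}.

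\begin{proof}[Proof of Theorem \ref{t3}]
Take unit vectors $z^1,\dots,z^M\in\R^P$, any $P$ of which are independent. Let $\zeta$ be standard Gaussian in $\R^P$, and let $p(x)$ be the probability that $\sgn\ip\zeta{z^\mu}=x_\mu$ for all $\mu$. By Cover's theorem \cite{cover}, $p(x)>0$ for exactly $2\sum_{k<P}\binom{M-1}k$ vectors $x$. The remaining fraction is $q=\mathbb P(\mathrm{Bin}(M-1,\frac12)\ge P)$.

At a site with bits $x$, set $w=0$ if $p(x)=0$. Otherwise set $w=2^Mp(x)\zeta$, with $\zeta$ conditioned to have the signs $x$. With $\lambda=\sqrt{2/\pi}$, this gives
\[
\E|\ip wy|=\lambda|y|\quad\text{for all }y,\qquad\E[x_\mu w]=\lambda z^\mu .
\]
For the machine (\ref{ham}), $H(\xi^\mu)/N\to-\beta\lambda^2/2$, and
\[
\sum_\sigma e^{-H(\sigma)}=\Big(\frac{\beta N}{2\pi}\Big)^{P/2}\int e^{-\beta N|y|^2/2}\prod_i2\cosh(\beta\ip{w_i}y)\,dy .
\]
The law of large numbers holds locally uniformly in $y$, and $\log\cosh$ grows linearly. Laplace's method therefore gives
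\[
\ell\longrightarrow\sup_y\Big[-\frac\beta2(|y|-\lambda)^2+\E\log\big(1+e^{-2\beta|\ip wy|}\big)\Big].
\]
For large $\beta$ only $|y|\ge\lambda/2$ matters. The law of $w$ has a density apart from an atom of mass $q$ at the origin. So, as $\beta\to\infty$, the expectation tends to $q\log2$, uniformly in $|y|\ge\lambda/2$ by monotonicity and Dini's theorem.
\end{proof}

\subsection{Binary hidden units}

\begin{corollary}
Theorem \ref{t1}(a) and the bound $\min_\mu\Pr(\xi^\mu)\ge e^{-\delta N}$ of Theorem \ref{t2}(a) hold for the binary RBM, without the bounds on $\|W\|$. Its retrieval capacity at small load is thus also two patterns per hidden unit.
\end{corollary}

\begin{proof}
The number $\log12/\log2$ is irrational. Hence for every $\epsilon'>0$ there is $b_0$ such that, for large $M$, the interval $[M,(1+\epsilon')M]$ contains a number $2^k12^b$ with $b\le b_0$. We add independent patterns to reach this number, so that the $z^\mu$ have entries $\pm1/\sqrt{P'}$. Take $W_i=\beta w_i/\sqrt{P'}$. From $|y|-\log2\le\log\cosh y\le|y|$ we get
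\[
-H(\sigma)\le\beta N|m(\sigma)|,\qquad-H(\xi^\mu)\ge\beta N\ip{m(\xi^\mu)}{z^\mu}-P\log2 ,
\]
where $\ip{m(\xi^\mu)}{z^\mu}=\lambda+o(1)$. By (\ref{drop}), $|m(\sigma)|\le\lambda-\kappa r+o(1)$ for $r\le r_0$. This gives (\ref{barrier}), with $\beta=1$ and $\alpha_0$ small. The likelihood bound follows from (\ref{top}) and (\ref{far}) as before, with $\beta=2/\tau$.
\end{proof}

\section{Conclusions}

In a trained Boltzmann Machine, hidden units need not correspond to patterns. For many random patterns at small load, and with small errors allowed, $P$ hidden units can retrieve up to $2P$ patterns. No choice of hidden prior, and no interaction among hidden units, does better.

In this regime the size of the hidden layer at which the HBM can overfit is set by the number of examples. It is $M/2$ for unrestricted weights when $N\to\infty$ first. For weights of bounded norm it lies between $2M/\pi\approx0.637M$ and $M/\gamma_*\approx0.663M$. The identification of storage capacity with overfitting proposed in \cite{bbsc} therefore has an exact counterpart in the first case and fails in the second.

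The exact constant for bounded weights remains open. So do the capacity at a general load $P/N$, and the overfitting threshold for unrestricted weights when $N$ is only polynomial in $M$.

\section*{Appendix 1}

We prove Lemma \ref{count}. Write $y=(A,B)\in\R^n$ and $f_j(y)=\ip{A_i}{B_\mu}$ for $j=(i,\mu)$. For a set $I$ of $k$ indices, define a map from $\R^{n+k}$ to itself by
\[
T_I(y,t)=\Big(y-\sum_{j\in I}t_j\nabla f_j(y),\ f_I(y)\Big).
\]
By Sard's theorem, almost every $(p,c)\in\R^n\times\R^{NM}$ has the following properties for all $I$. The point $c_I$ is a regular value of $f_I$. The point $(p,c_I)$ is a regular value of $T_I$, and it is not in the image of any hyperplane $\{t_j=0\}$. We fix such a pair, with $c$ so small that each sign matrix $S$ to be counted is still attained by $\sgn(f-c)$.

Given $S$, let $y$ be a point nearest to $p$ in the nonempty closed set $\{S_j(f_j-c_j)\ge0\text{ for all }j\}$. Let $I$ be the set of constraints active at $y$. Their gradients are independent, so $k\le n$, and there are Lagrange multipliers $t$ with $S_jt_j\ge0$ and $T_I(y,t)=(p,c_I)$. No $t_j$ vanishes. Hence $(I,y,t)$ determines $S$: through the signs of $t_j$ on $I$, and through those of $f_j(y)-c_j$ elsewhere.

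For fixed $I$, the real solutions of $T_I=(p,c_I)$ are nonsingular, so they are isolated among the complex solutions. Split the unknowns into the groups $(A,t)$ and $B$. Then $PN+k$ equations have bidegree at most $(1,1)$, and the other $PM$ have bidegree at most $(2,1)$. The multihomogeneous B\'ezout theorem \cite{ms} bounds the number of isolated solutions by the coefficient of $u^{PN+k}v^{PM}$ in $(u+v)^{PN+k}(2u+v)^{PM}$. This is at most $2^{PM}\binom{n+k}{PM}\le2^{PM}\binom{NM}{PM}$. Summing over $I$ proves the lemma.

\section*{Appendix 2}

We prove Proposition \ref{synth}. Here $o(1)$ refers to $M\to\infty$, and constants do not depend on $M$.

\paragraph{The iteration.}
We truncate $\phi$ at a high level, convolve $X(g,h)$ with a narrow smooth even kernel, and normalize. This gives an odd smooth function $\Theta(g,h)$ with bounded derivatives and $\E\Theta^2=1$, such that $\Theta$ and $\partial_h\Theta$ are as close as we wish to $X$ and $\partial_hX$ in Gaussian $L^2$. Put $\theta=\E\partial_h\Theta$ and $\rho=1-\theta^2$. By (\ref{profile}) we can arrange that
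\[
\|\Theta-X\|_2\le\eta/3,\qquad\E(\partial_h\Theta)^2<1,\qquad\theta>0,\qquad\rho<\rho(\phi)+\eta .
\]
By Gaussian integration by parts, $f=(\Theta-\theta h)/\sqrt\rho$ satisfies
\[
\E f^2=1,\qquad\E\partial_hf=0,\qquad\E(\partial_hf)^2<1 .
\]

We index the patterns by an abelian group of order $M$. A matrix is \emph{invariant} if its $(\mu,\nu)$ entry depends only on $\mu-\nu$. Invariant matrices commute, and all rows and columns of an invariant $A$ have norm $\|A\|_F/\sqrt M$.

We need a real invariant orthogonal projection $\Pi$ with diagonal entries $\rho_M\to\rho$ and off-diagonal entries $O(\sqrt{\log M/M})$. On $\mathbb Z_M$, keep each pair of opposite frequencies independently with probability $\rho$; Hoeffding's inequality shows that some choice works. For $M=2^k12^b$, we instead choose $\Pi_0$ in this way from the Walsh characters of $\mathbb Z_2^k$, and take $\Pi=\Pi_0\otimes I$ on $\mathbb Z_2^k\times\mathbb Z_{12^b}$. Tensoring the chosen characters with the rows of a Hadamard matrix of order $12^b$ gives an orthonormal basis of the range of $\Pi$ with entries $\pm M^{-1/2}$.

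We identify the range of $\Pi$ with $\R^{P'}$, where $P'=\rho_MM$, using this basis in the second case. We put $z^\mu=\Pi e_\mu/\sqrt{\rho_M}$ and
\[
\Psi=\frac{\Pi-\rho_MI}{\sqrt{\rho_M(1-\rho_M)}} .
\]
The matrix $\Psi$ has zero diagonal, $\Psi$ and $\Psi^{-1}$ are bounded, and $\Psi^2=I+\vartheta\Psi$ with $\vartheta$ bounded. Starting from $\mathbf h^0$, define
\[
Y^t_\mu=f(g_\mu,h^t_\mu)-b_th^t_\mu,\qquad b_t=\E\,\partial_hf(g_\mu,h^t_\mu),\qquad\mathbf h^{t+1}=\Psi Y^t .
\]
These vectors are odd, Lipschitz and translation equivariant functions of $(\mathbf g,\mathbf h^0)$. In particular $b_t$ does not depend on $\mu$, and their one-dimensional projections are centred with bounded moments of all orders.

\paragraph{Step 1: alternating products.}
A random diagonal matrix is \emph{regular} if its diagonal is a $C^1$, translation equivariant function of a fixed number of independent standard Gaussian vectors in $\R^M$, with bounded entries and bounded Euclidean Lipschitz constant. Products of regular matrices are regular, and their means are scalar matrices. A random variable is \emph{negligible} if its $L^p$ norm is $O(M^{-1/2+u})$ for every $p<\infty$ and $u>0$. The maximum of $M^2$ uniformly negligible variables is negligible.

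We claim that for $k\ge1$ and regular centred $D_1,\dots,D_k$,
\begin{equation}\label{word}
\|\Psi D_1\Psi D_2\cdots\Psi D_k\,c\|_\infty\quad\text{is negligible,}
\end{equation}
uniformly over deterministic vectors $c$ of bounded norm.

We use induction on $k$. Let $R_j=\Psi D_1\cdots\Psi D_j\Psi$. For $j<k$ its entries are negligible: by the choice of $\Pi$ if $j=0$, and by induction with $c=\Psi e_\mu$ otherwise. Let $F=\ip{e_\nu}{R_{k-1}D_kc}$. The gradient of $F$ with respect to the diagonal of $D_j$ is the entrywise product of a row of $R_{j-1}$ with a vector of bounded norm. So $|\nabla F|$ is negligible. By the Gaussian inequality $\|F-\E F\|_p\le C_p\|\nabla F\|_p$ \cite{pisier}, so is $F-\E F$.

For the mean, consider the invariant matrix $A=\E[R_{k-1}D_k]$, which is zero if $k=1$. For $k\ge2$ and a unit vector $v$,
\[
\ip v{Ae_\mu}=\E\big[(D_k)_{\mu\mu}\ip{e_\mu}{\Psi D_{k-1}\cdots\Psi D_1(\Psi v)}\big],
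\]
which is negligible by induction. The columns of $A$ thus have negligible norm, and by invariance so do its rows. This bounds $\E F$ and proves (\ref{word}).

It also shows that $\|A\|_F=o(\sqrt M)$. Call \emph{reduced word} an alternating product of copies of $\Psi$ and regular centred matrices that contains at least one of the latter. Multiplying $A$ by $\Psi^{-1}$ on the left and by $\Psi$ on the right as needed, we see that the mean of every reduced word has Frobenius norm $o(\sqrt M)$.

\paragraph{Step 2: covariances.}
We claim that for any $U,V$ among $\mathbf g,\mathbf h^0,Y^0,\dots,Y^t$,
\begin{equation}\label{cov}
\big\|\E UV^T-\E[U_\mu V_\mu]\,I\big\|_F=o(\sqrt M).
\end{equation}
Let $\omega=(\mathbf g,\mathbf h^0)$ and $\omega_u=u\omega+\sqrt{1-u^2}\,\omega'$, where $\omega'$ is an independent copy. The Gaussian covariance identity reads
\[
\E UV^T=\int_0^1\E\big[\nabla U(\omega)\nabla V(\omega_u)^T\big]du .
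\]
From now on let $D_s=\operatorname{diag}(\partial_hf(g_\mu,h^s_\mu)-b_s)$, which is regular and centred. By the chain rule, the matrix in brackets is a finite sum of terms $L_1EL_2^T$. Here $E$ is regular, and each $L_j$ is a possibly empty product of factors $D\Psi$ with $D$ regular and centred. All bounds are uniform in $u$.

Split $E$ into its scalar mean and its centred part. The centred part gives a reduced word. The mean gives a multiple of $L_1L_2^T$. This is the identity if both products are empty, and a reduced word if exactly one is. Otherwise we substitute $\Psi^2=I+\vartheta\Psi$ in the middle, which gives a reduced word plus a term of the original form with shorter products. By induction and Step 1, $\E UV^T$ is within $o(\sqrt M)$ of a scalar matrix. The nearest scalar matrix is the one in (\ref{cov}).

\paragraph{Step 3: Gaussian limits.}
Let $F=\ip c{Y^t}$, with $|c|$ bounded and $\|c\|_\infty\to0$. The gradient of $F$ is bounded. Its Hessian is a sum over $s\le t$ of the coordinatewise Hessians of $f$, composed with the bounded Jacobian of $(\mathbf g,\mathbf h^s)$ and weighted by the vector $\Psi D_{s+1}\cdots\Psi D_tc$. Hence
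\[
\|\nabla^2F\|\le C\|c\|_\infty+C\sum_{s<t}\|\Psi D_{s+1}\cdots\Psi D_tc\|_\infty ,
\]
which tends to zero in $L^4$ by (\ref{word}). The same holds for any fixed linear combination of such variables and of coordinates of $\mathbf g$ and $\mathbf h^0$.

Chatterjee's second order Poincar\'e inequality \cite[Theorem 2.2]{chat} bounds the total variation distance from $F$ to the Gaussian with the same mean and variance by
\[
2\sqrt5\,(\E|\nabla F|^4)^{1/4}(\E\|\nabla^2F\|^4)^{1/4}/\operatorname{Var}F .
\]
By the Cram\'er--Wold device, any finite family of these variables is therefore asymptotically jointly Gaussian. This includes $h^{s+1}_\mu=\ip{\Psi e_\mu}{Y^s}$.

By (\ref{cov}) and the properties of $\Psi$, uniformly in $\mu$ and $\nu$,
\[
\E h^{s+1}_\mu h^{t+1}_\nu=\delta_{\mu\nu}\E Y^s_\mu Y^t_\mu+o(1),\qquad\E h^{s+1}_\mu g_\nu=o(1),\qquad\E h^{s+1}_\mu h^0_\nu=o(1).
\]
Let $\Gamma(q)=\E f(g,h)f(g,h')$, where $h,h'$ are standard Gaussians with correlation $q$, independent of $g$. Put $q_0=0$ and $q_{t+1}=\Gamma(q_t)$. By induction on $t$, we obtain that $b_t\to0$, that $\E(Y^t_\mu)^2\to1$, and that $(g_\mu,h^t_\mu,h^{t+1}_\mu)$ converges in law to such a triple $(g,h,h')$ with $q=q_t$. The limits at finitely many distinct indices are independent.

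The Hermite expansion shows that $\Gamma$ is a power series with nonnegative coefficients, with $\Gamma(1)=1$ and $\Gamma'(1)=\E(\partial_hf)^2<1$. Hence $q_t\to1$. We fix $t$ with $\sqrt{2(1-q_t)}\le\eta/3$. Then
\begin{equation}\label{local}
\ip{z^\mu}{Y^t}=\sqrt{\rho_M}\,Y^t_\mu+\sqrt{1-\rho_M}\,h^{t+1}_\mu
\end{equation}
converges in law, jointly with $g_\mu$, to $\tilde X=\Theta(g,h)+\theta(h'-h)$. Note that $\|\tilde X-X\|_2\le2\eta/3$.

\paragraph{Step 4: arbitrary directions.}
Let $\Sigma=\E Y^t(Y^t)^T$. By (\ref{cov}), $\|\Sigma-I\|_F^2\le\epsilon_M^2M$ for some positive $\epsilon_M\to0$. Let $Q$ be the spectral projection of $\Sigma$ onto the eigenvalues within $\sqrt{\epsilon_M}$ of $1$. It is invariant, and $\operatorname{tr}(I-Q)\le\epsilon_MM$, so $|(I-Q)e_\nu|^2\le\epsilon_M$. We define
\[
w=\Pi QY^t .
\]
This function is odd and Lipschitz, and $\E ww^T\preceq(1+\sqrt{\epsilon_M})I$.

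Consider any sequence of indices $\mu$ and unit vectors $z$ in the range of $\Pi$, with $M\to\infty$. Put $c=Qz$, which lies in the same range. Then $\ip wz=\ip c{Y^t}$ and, uniformly in $\nu$,
\[
c_\nu/\sqrt{\rho_M}=\ip c{z^\nu}=\ip z{z^\nu}+o(1).
\]
Let $\mu_1=\mu$, and list the other indices as $\mu_2,\mu_3,\dots$ in order of decreasing $|c_\nu|$. Along a subsequence, $|c|$ converges and $\ip c{z^{\mu_k}}\to a_k$ for each $k$. The off-diagonal entries of $\Pi$ tend to zero uniformly, and $|c_{\mu_k}|\le(k-1)^{-1/2}$. So, if $k_M\to\infty$ slowly enough, the vector
\[
c'=c-\sum_{k=1}^{k_M}a_kz^{\mu_k}
\]
satisfies $\|c'\|_\infty\to0$ and $|c'|^2\to a_0^2:=\lim|c|^2-\sum_{k\ge1}a_k^2$. Both $(\Sigma-I)c$ and $(\Sigma-I)z^\nu$ tend to zero in norm, so we may also assume that $\operatorname{Var}\ip{c'}{Y^t}\to a_0^2$.

The vector $c'$ lies in the range of $\Pi$, so $\Psi c'$ is a bounded multiple of $c'$. By (\ref{cov}), the covariance of $\ip{c'}{Y^t}$ with any $g_\nu$ or $h^s_\nu$ is then $O(\|c'\|_\infty)+o(1)$. Step 3 and (\ref{local}) now give the convergence in law
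\[
\big(g_\mu,\ip wz\big)\longrightarrow\Big(g_1,\ a_0G+\sum_{k\ge1}a_k\tilde X_k\Big),
\]
where the $(g_k,\tilde X_k)$ are independent copies of $(g,\tilde X)$, independent of $G$. The tail of the series is controlled in $L^2$ because $\Sigma$ is bounded.

Second moments are bounded, so the conditional laws given $\sgn g_\mu$ converge in the Wasserstein distance of order one. Replacing each $\tilde X_k$ by $X_k$ moves the limit by at most $2\eta/3$ in $L^2$, since the differences are independent and centred. The conclusion of the proposition thus holds eventually along the subsequence. The sequence was arbitrary, so it holds for all $\mu$ and $z$ once $M$ is large.

\section*{Appendix 3}

We prove Lemma \ref{khin}. For $0\le u\le\frac12$, let $V$ have density $(1-u+uy^2)\varphi(y)$. Its variance is $1+2u$ and its characteristic function is $(1-ut^2)e^{-t^2/2}$. These laws appear in the study of Khinchin inequalities for higher moments \cite{hnt}.

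Write $\bar\Phi=1-\Phi$. Let $\phi_u>0$ be the increasing function for which $\phi_u(G)$ has the law of $|V|$. Thus $y=\phi_u(h)$ solves
\[
2\big(\bar\Phi(y)+uy\varphi(y)\big)=\bar\Phi(h),
\]
and $y>h$. The function $R=\varphi/\bar\Phi$ is strictly increasing and satisfies $yR(y)\le1+y^2$. Logarithmic differentiation gives
\[
0<\phi_u'(h)=\frac{R(h)}{R(y)}\cdot\frac{1+uyR(y)}{1-u+uy^2}<\frac{1+u}{1-u}.
\]
By dominated convergence, as $u\to0$,
\[
\E\phi_u'(G)^2\to\E\phi_0'(G)^2<1,\qquad\E\phi_u'(G)\to\E[G\phi_0(G)]=c_* .
\]
So for small $u>0$ the function $\phi=\phi_u/\sqrt{1+2u}$ is a profile, and $\rho(\phi)\to1-c_*^2$. The corresponding $X$ has the law of $V/\sqrt{1+2u}$.

Let $S=\sum_ka_kV_k$ be a finite sum of independent copies of $V$, with $\sum_ka_k^2=1$. Let $e_j$ be the elementary symmetric polynomials in the $a_k^2$. The formula $\E|S|=\frac2\pi\int_0^\infty(1-\E e^{itS})t^{-2}dt$ gives
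\[
\E|V|-\E|S|=\sqrt{\frac2\pi}\sum_{j\ge2}(-u)^j(2j-3)!!\,e_j .
\]
Since $(j+1)e_{j+1}\le e_1e_j=e_j$, consecutive terms have ratio at most $u(2j-1)/(j+1)\le1$ in absolute value. The first of these ratios is at most $u$. The alternating sum is therefore at least $u^2(1-u)e_2$, and
\[
2e_2=1-\sum_ka_k^4\ge1-\max_ka_k^2 .
\]
This proves the lemma for finite unit sequences with $a_0=0$.

For a general $a$, increasing $|a_0|$ until $\sum_{k\ge0}a_k^2=1$ can only increase $\E|S_a|$. By the central limit theorem, the resulting variable is a limit in law of finite sums of the previous kind, whose largest coefficients tend to $\sup_{k\ge1}|a_k|$. Their variances are bounded, so the inequality passes to the limit.

\end{document}
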